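\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\L}}
\newcommand{\Lhn}{\Lh_\eta}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\YS}{\mathcal{Y}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Risk}{\mathcal{E}^*_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Loss Minimization with Irrecoverable Data:\\ Consistency for Nonlinear Losses and the Minimax Rate}}
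\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Honorio showed that local perturbation can make data irrecoverable while changing the convergence rate of regularized loss minimization by only a constant factor. Their consistency theorem requires the bias caused by the perturbation to vanish with the sample size. We prove consistency without this requirement, for every Lipschitz loss of a fixed number of linear predictions, convex or not. We also determine the best possible rate. Suppose that the loss has $s\ge1$ bounded derivatives, and that no adversary with a diffuse prior may recover more than an expected fraction $\beta$ of $n$ records in $\R^d$ to accuracy $\rho$. For $\beta$ down to $e^{-\Omega(d)}$, the minimax excess loss over all non-interactive local mechanisms and all learners is, up to constant factors,
\[
\frac1{\sqrt n}+\Big(\frac{\rho^2}{d\Lambda}\Big)^{s/2}
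\min\Bigg\{1,\sqrt{\frac{d\log(e\Lambda/\rho^2)}{\beta n}}\Bigg\},
\qquad \Lambda=\log\Big(e+\min\Big\{\frac1\beta,\frac nd\Big\}\Big).
\]
A single mechanism attains this rate for all losses. The formula shows exactly when irrecoverability costs only a constant factor.
\end{abstract}

\section{Introduction}

People who contribute data to a learning algorithm may not trust whoever runs it. They can protect themselves by perturbing their records before release. The question is then how much accuracy a given level of protection must cost.

The standard form of protection is \emph{local privacy}, whose cost typically grows with the dimension \cite{DJW}. The cost is especially high for nonlinear losses when each record is released once, without interaction \cite{STU,WGSX,DF}. A weaker goal is to prevent reconstruction \cite{LH,BDFKR,BCH}. Bhowmick et al.~\cite{BDFKR} showed that local privacy with a large privacy parameter achieves this goal under diffuse priors. They obtained optimal locally private procedures, which for loss minimization query gradients interactively. Dufraiche et al.~\cite{DMPT} remove the bias of Gaussian noise from a single release, for a class of infinitely differentiable losses. Recent limits on reconstruction in \cite{CBM,LD} concern attacks on a trained model. To our knowledge, no earlier work gives the optimal learning rate when resistance to reconstruction is the only constraint on a local mechanism.

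Our starting point is the work of Li and Honorio \cite{LH}. They defined \emph{data irrecoverability} and extended the \emph{loss consistency} framework of \cite{HJ} to perturbed data. Let $\eps_{n,\delta}$ be the convergence rate of the perturbed empirical loss, and let $\eps'_n$ bound its bias. Their main theorem bounds the excess loss by a multiple of $\eps_{n,\delta}$, provided that $\eps'_n\le\eps_{n,\delta}\to0$. In all their examples the loss is affine in the perturbed statistic. The condition generally fails for nonlinear losses of perturbed covariates. For instance, Gaussian noise of variance $\sigma^2$ biases the loss $|\ip{w}{x}|$ at $x=0$ by $\sigma\|w\|_2\sqrt{2/\pi}$, whatever the sample size. They also give no lower bound on the cost of irrecoverability.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \emph{\textbf{perturbed loss consistency with no assumption on the bias}} (Theorem~\ref{thm:cons}). It covers arbitrary Lipschitz functions of finitely many linear predictions. The released data resist approximate recovery of individual records (Theorem~\ref{thm:irr}).
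\item We prove a \emph{\textbf{matching lower bound for all non-interactive local mechanisms and all learners}} (Theorem~\ref{thm:minimax}). The bounds agree in $n$, $d$, $\rho$ and $\beta$, including all logarithmic factors.
\item We find \emph{\textbf{the threshold for a constant-factor cost}} (Corollary~\ref{cor:price}). It is $\beta\asymp\rho^2$ for Lipschitz losses. For $s\ge2$ derivatives and fixed $\rho$ it is $\beta\asymp\log\log d/(d^{s-1}\log^s d)$. Under the uniform binary prior, convexity lowers the latter threshold by at most the factor $\log\log d$ (Theorem~\ref{thm:convex}).
\item We give further guarantees for general norms, logistic regression and clustering (Section~\ref{sec:examples}).
\end{itemize}

Several of our tools are classical. The estimator combines a deconvolution kernel \cite{FT,Lou} with a correction computed on a validation subsample \cite{RRZ}. The lower bound uses periodic target functions \cite{Sha} and an averaged $\chi^2$ bound \cite{ACT}. Its key step is Lemma~\ref{lem:replica}, which bounds the information that a mechanism retains about a random frequency by the success probability of an adversary who samples from the posterior.

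\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $B$ for the unit ball of $\R^d$. The samples $(x_i,y_i)$, $i\le n$, are i.i.d.\ from an unknown distribution $P$ on $B\times\YS$, where $\YS\supseteq\{-1,1\}$ is a finite label set. The \emph{records} to be protected are the $x_i$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $|\YS|$ and on the parameters $s,k,K$ introduced below. We have not optimized them.

\subsection{Perturbed Data and Irrecoverability}

A \emph{local mechanism} draws public randomness $Z_0$ independently of the data. Each user $i$ then computes a message $Z_i$ from $(x_i,y_i,Z_0)$ and private randomness. The messages and the users' rules are arbitrary. The learner and the adversary, both possibly randomized, observe $Z=(Z_0,\dots,Z_n)$.

\begin{definition}[Irrecoverability]\label{def:irr}
Let $\mu$ be a prior on $B$, and let $d_\rho(\hat X,X)=\#\{i:|\hat x_i-x_i|>\rho\}$. A local mechanism is $(\rho,\beta)$-irrecoverable for $\mu$ if, for every $P$ with $x$-marginal $\mu$ and every adversary $\hat X(Z)$,
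\[
\E\,d_\rho(\hat X,X)\ge(1-\beta)n .
\]
\end{definition}

Generalized irrecoverability in the sense of \cite{LH}, with the distance $d_\rho$, asks that $\P[d_\rho(\hat X,X)>t]\ge\gamma$. This implies the displayed inequality with $\beta=1-\gamma t/n$, so our lower bounds apply to that notion too. Some condition on the prior is necessary, since otherwise a record could be guessed without any data.

\begin{assumption}[Diffuse prior]\label{asm:prior}
For some $K\ge1$ we have $2|\YS|e^{-d/(4K)}\le\beta\le1$, and either
\begin{itemize}
\item[(a)] $\mu$ has a density bounded by $(K\sqrt d)^d$, and $0<\rho\le1/(10K)$; or
\item[(b)] $\mu$ is uniform on $\{\pm1/\sqrt d\}^d$, and $1/K\le\rho\le1-1/K$.
\end{itemize}
\end{assumption}

Case (a) includes every prior whose density is at most $K^d$ times that of the uniform distribution on $B$. Case (b) is the binary setting of \cite{LH}, rescaled to $B$.

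\paragraph{The mechanism.} Set
\begin{equation}\label{eq:mech}
\sigma=80K^2\rho/\sqrt d,\qquad m=\lfloor\beta n/2\rfloor .
\end{equation}
Every user releases $y_i$ and $\tilde x_i=x_i+\eta_i$, where $\eta_i\sim\N(0,\sigma^2I_d)$. The users in a public, uniformly random set $I$ of size $m$ also release $x_i$. Thus up to half of the permitted recoveries are spent on a clean subsample. Theorem~\ref{thm:minimax} shows that no other use of this budget gives a better rate.

\begin{theorem}[Irrecoverability]\label{thm:irr}
Let Assumption~\ref{asm:prior} hold and let $P$ have $x$-marginal $\mu$. Given $I$, any adversary recovers a given record $i\notin I$ to accuracy $\rho$ with probability at most $|\YS|e^{-d/(4K)}$. Hence mechanism \eqref{eq:mech} is $(\rho,\beta)$-irrecoverable, and
\[
\inf_{\hat X}\P[d_\rho(\hat X,X)\ge n-m]\ge1-n|\YS|e^{-d/(4K)} .
\]
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. Theorem~\ref{thm:irr} follows from a standard leakage argument \cite{BDFKR,IWK}. For records with entries $\pm1$, the noise variance is $d\sigma^2$, which depends neither on the dimension nor on the adversary's failure probability.

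\subsection{(Perturbed) Empirical Loss Minimization Problems}\label{sec:loss}

Fix integers $k,s\ge1$. A hypothesis is a pair $\theta=(W,b)$ in an arbitrary set $\HH\subseteq\R^{k\times d}\times\R^k$. Put $\|\theta\|=\max\{\|W\|_F,|b|\}$ and $\HH_1=\{\theta:\|\theta\|\le1\}$. The expected and empirical losses are
\[
\L(\theta)=\E\,\phi_y(Wx+b),\qquad \Lh(\theta)=\frac1n\sum_{i=1}^n\phi_{y_i}(Wx_i+b).
\]
We write $\phi\in\Phi_s$ if each $\phi_y:\R^k\to\R$ vanishes at $0$, is $1$-Lipschitz, and has $1$-Lipschitz partial derivatives of order $s-1$. In particular, $\Phi_1$ requires no differentiability. In the upper bounds, a term that does not depend on the data may be added to all losses.

We now define the loss minimized by the learner. Put
\begin{equation}\label{eq:rate}
\Lambda=\log\Big(e+\min\Big\{\frac1\beta,\frac nd\Big\}\Big),\qquad
D=d\log\frac{e\Lambda}{\rho^2},\qquad
\Delta=\Big(\frac{\rho^2}{d\Lambda}\Big)^{s/2}\min\Big\{1,\sqrt{\frac{D}{\beta n}}\Big\},
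\end{equation}
and let $\omega=\sqrt\Lambda/(2\sigma)$. Fix a smooth radial function $\chi:\R^k\to[0,1]$ that equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$. Let $\nu_\sigma$ denote the density of $\N(0,\sigma^2I)$ in the relevant dimension. Define $J$, $G_y$ and $r_y$ by
\[
\int e^{\ii\ip tv}J(v)\,dv=\chi(t/\omega)\,e^{\sigma^2|t|^2/2},\qquad
G_y=\phi_y*J,\qquad r_y=\phi_y-G_y*\nu_\sigma .
\]
The learner draws independent $\zeta_i\sim\N(0,I_k)$. For $\theta\in\HH_1$ it forms
\begin{equation}\label{eq:est}
U_i=W\tilde x_i+b+\sigma(I_k-WW^\top)^{1/2}\zeta_i,\qquad
\Lhn(\theta)=\frac1n\sum_{i=1}^nG_{y_i}(U_i)+\frac1m\sum_{i\in I}r_{y_i}(Wx_i+b),
\end{equation}
where the second sum is omitted if $m=0$. Given the samples, $U_i\sim\N(Wx_i+b,\sigma^2I_k)$, so $\Lhn$ is unbiased when $m\ge1$. The noisy records estimate the low frequencies of the loss, and the clean subsample estimates the small remainder.

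If $2^{j-1}<\|\theta\|\le2^j$ with $j\ge1$, we define $\Lhn(\theta)$ as $2^{js}$ times the estimator \eqref{eq:est} for the loss $2^{-js}\phi(2^j\cdot)\in\Phi_s$, evaluated at $2^{-j}\theta$. Given a regularizer $\Reg$, a penalty $\lambda_n$ and a tolerance $\xi\ge0$, let $\hat\theta_\eta\in\HH$ satisfy
\[
\Lhn(\hat\theta_\eta)+\lambda_n\Reg(\hat\theta_\eta)\le\xi+\inf_{\theta\in\HH}\big\{\Lhn(\theta)+\lambda_n\Reg(\theta)\big\}.
\]

\subsection{Assumptions}

We use the two assumptions of \cite{HJ}, which concern only the original problem. Let $c_s(\theta)=t^s\sqrt{1+\log t}$, where $t=\max\{1,\|\theta\|\}$. Note that $c_s=1$ on $\HH_1$.

\begin{assumption}[Scaled uniform convergence]\label{asm:suc}
There is a scale function $c\ge c_s$ such that, with probability at least $1-\delta$, we have $|\Lh(\theta)-\L(\theta)|\le\eps_{n,\delta}\,c(\theta)$ for all $\theta\in\HH$.
\end{assumption}

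\begin{assumption}[Super-scale regularization]\label{asm:reg}
We have $c(\theta)\le\Reg(\theta)<\infty$ for all $\theta\in\HH$.
\end{assumption}

Assumption~\ref{asm:suc} always holds with $c=c_s$ and $\eps_{n,\delta}=C\sqrt{\log(e/\delta)/n}$ (Lemma~\ref{lem:clean}). For $s=1$, Assumption~\ref{asm:reg} then allows the Tikhonov regularizer $1+\|W\|_F^2+|b|^2$.

\subsection{Perturbed Loss Consistency}

\begin{theorem}[Perturbed loss consistency]\label{thm:cons}
Let $\phi\in\Phi_s$, $\rho\in(0,1)$ and $\beta\in(0,1]$. Let $P$ be arbitrary, and let the data be released by mechanism \eqref{eq:mech}. Under Assumptions~\ref{asm:suc} and \ref{asm:reg}, set
\[
\tilde\eps_{n,\delta}=\eps_{n,\delta}+C\big(\sqrt{\rho/n}+\Delta\big)\sqrt{\log(e/\delta)},
\qquad \lambda_n=\alpha\tilde\eps_{n,\delta},\quad\alpha\ge1 .
\]
Then, with probability at least $1-2\delta$, every $\theta^*\in\HH$ satisfies
\[
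\L(\hat\theta_\eta)-\L(\theta^*)\le\tilde\eps_{n,\delta}\big(\alpha\Reg(\theta^*)+c(\theta^*)\big)+\xi .
\]
\end{theorem}

The bound has the same form as that of \cite{LH}. It involves neither a condition on the bias nor the minimizer of a biased expected loss. For fixed $\beta$ and $\delta$, the added term is $o(1)/\sqrt n$ as $\rho\to0$, uniformly in $n$ and $d$.

\subsection{The Minimax Rate}

Define
\[
\Risk=\sup_{\phi\in\Phi_s}\ \inf_{\text{mechanism},\,\hat\theta}\ \sup_P\ \E\Big[\L(\hat\theta)-\min_{\theta\in\HH_1}\L(\theta)\Big].
\]
The infimum is over local mechanisms that are $(\rho,\beta)$-irrecoverable for $\mu$, and over learners $\hat\theta(Z)\in\HH_1$. Both may depend on $\phi$ and $\mu$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Under Assumption~\ref{asm:prior}, for every $n\ge1$,
\[
\Risk\asymp n^{-1/2}+\Delta .
\]
The upper bound is attained by mechanism \eqref{eq:mech}, which does not depend on the loss. The lower bound holds even if the $x$-marginal of $P$ is known to be $\mu$.
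\end{theorem}

Without perturbation the minimax rate is $n^{-1/2}$. Hence $\sup_n\sqrt n\,\Risk$ is the factor that irrecoverability costs.

\begin{corollary}[Price of irrecoverability]\label{cor:price}
Let $\Lambda_\beta=\log(e+1/\beta)$. Under Assumption~\ref{asm:prior},
\[
\sup_{n\ge1}\sqrt n\,\Risk\asymp1+\Big(\frac{\rho^2}{d\Lambda_\beta}\Big)^{s/2}\sqrt{\frac{d\log(e\Lambda_\beta/\rho^2)}{\beta}} .
\]
For $s=1$, this factor is bounded if and only if $\beta=\Omega(\rho^2)$. For $s\ge2$, fixed $\rho$ and $d\to\infty$, it is bounded if and only if $\beta=\Omega\big(\log\log d/(d^{s-1}\log^sd)\big)$.
\end{corollary}

\section{Examples}\label{sec:examples}

Table~\ref{tab} lists how many records must be recoverable for the original convergence rate to be preserved.

\begin{table}[ht]
\centering
\caption{Smallest recoverable fraction $\beta$ at which the excess loss over $\HH_1$ is $O(n^{-1/2})$ for all $n$. In the last three rows, $\rho$ is fixed.}\label{tab}
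\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Losses & Threshold for $\beta$ & Result\\
\hline
Lipschitz & $\Theta(\rho^2)$ & Corollary~\ref{cor:price}\\
$s\ge2$ derivatives & $\Theta\big(d^{1-s}(\log d)^{-s}\log\log d\big)$ & Corollary~\ref{cor:price}\\
Convex, $s\ge2$ derivatives, binary prior & $\Omega\big(d^{1-s}(\log d)^{-s}\big)$ & Theorem~\ref{thm:convex}\\
Logistic & $e^{-\Omega(d)}$ & Theorem~\ref{thm:logistic}\\
\hline
\end{tabular}
\end{table}

\subsection{Smooth Convex Losses}

The hard loss in Theorem~\ref{thm:minimax} is periodic. Nearly the same price is unavoidable for convex losses.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{asm:prior}(b) hold, with $s\ge2$, $d\ge10^6$ and $\YS\supseteq\{-1,0,1\}$. Let $n=\lfloor d/(10^5\beta)\rfloor$. There is $\phi\in\Phi_s$ such that $\phi_y(Wx+b)$ is convex on $\HH_1$ for every $(x,y)$, and every $(\rho,\beta)$-irrecoverable local mechanism and every learner satisfy
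\[
\sup_P\E\Big[\L(\hat\theta)-\min_{\HH_1}\L\Big]\gtrsim(d\Lambda_\beta)^{-s/2}\asymp\frac1{\sqrt n}\cdot\frac1{\sqrt{\beta d^{s-1}\Lambda_\beta^s}} .
\]
\end{theorem}

This is a counterpart, under irrecoverability alone, of the lower bounds for non-interactive private convex learning in \cite{DF}.

\subsection{Linear Models with General Norms}

Let $k=1$ and $b=0$. Let $w$ range over the unit ball $\HH$ of a norm that dominates $|\cdot|$, with dual norm $\|\cdot\|_*$. Examples are the $\ell_1$, $\ell_{1,2}$ and trace norms considered in \cite{LH}. Here $x$ need only be integrable. For a random vector $v$, put $\mathfrak r_N(v)=\E\|N^{-1}\sum_{i\le N}\epsilon_iv_i\|_*$, where the $v_i$ are independent copies of $v$ and the $\epsilon_i$ are independent uniform signs.

\begin{theorem}\label{thm:norms}
For any $\phi\in\Phi_s$, $\sigma>0$, $\Lambda\ge1$ and $1\le m\le n$, the estimator \eqref{eq:est} satisfies
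\[
\E\sup_\HH|\Lhn-\L|\lesssim\big(1+\sigma^{s-1}e^{\Lambda/4}\big)\Big(\mathfrak r_n(\tilde x)+\frac\sigma{\sqrt n}\Big)
+\Big(\frac\sigma{\sqrt\Lambda}\Big)^{s-1}\Big(\mathfrak r_m(x)+\frac\sigma{\sqrt m}\Big).
\]
\end{theorem}

For example, take the $\ell_1$ norm, $x\in[-1,1]^d$, $\Lambda=\Lambda_\beta$ and $m=\lfloor\beta n/2\rfloor\ge1$. The bound is then at most a constant times
\[
\sqrt{(1+\sigma^2)\log(2d)/n}\ \Big(1+\beta^{-1/2}(\sigma^2/\Lambda_\beta)^{(s-1)/2}\Big).
\]
The first factor is the rate obtained in \cite{LH} for affine losses. With the dimension-free choice $\sigma=80K^2\rho$, Theorem~\ref{thm:irr} applies to $x/\sqrt d$.

\subsection{Logistic Regression with Perturbed Covariates}

\begin{theorem}\label{thm:logistic}
Let $k=1$, $\YS=\{-1,1\}$ and $\phi_y(u)=\log((1+e^{-yu})/2)$. Under mechanism \eqref{eq:mech}, a suitable choice of $G_y$ in \eqref{eq:est} gives
\[
\E\sup_{\HH_1}|\Lhn-\L|\lesssim\big(1+\beta^{-1/2}e^{-\pi^2/\sigma^2}\big)/\sqrt n .
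\]
\end{theorem}

Since $\sigma^2\lesssim1/d$, the rate is $O(n^{-1/2})$ at every sample size even when $\beta=e^{-d/C}$.

\subsection{Clustering with Exponential Families}

Let $x\in B$ be a sufficient statistic and let $\mathcal Z$ be the partition function. The loss for $k$ clusters is $\min_{j\le k}\{-\ip{\theta_j}{x}+\log\mathcal Z(\theta_j)\}$. It has our form with $\phi(u)=\min_ju_j\in\Phi_1$, rows $W_j=-\theta_j$ and offsets $b_j=\log\mathcal Z(\theta_j)$. For $\beta\ge\rho^2$, Theorem~\ref{thm:cons} and the calculation behind Corollary~\ref{cor:price} give $\tilde\eps_{n,\delta}\lesssim\sqrt{\log(e/\delta)/n}$. Nonparametric clustering is left open in \cite{LH}; this covers the case of a fixed number of clusters.

\section{Concluding Remarks}

For nonlinear losses, irrecoverability costs a constant factor precisely when $\beta$ is above a threshold set by smoothness and dimension. Our guarantees are statistical, and we do not claim that $\Lhn$ can be minimized efficiently. We leave open the minimax rates for interactive mechanisms, for non-Euclidean norms and for growing $k$. For convex losses, a gap of $\log\log d$ remains in the threshold when $s\ge2$, and we have no matching lower bound when $s=1$.

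\appendix
\section{Detailed Proofs}\label{app:proofs}

We use symmetrization, scalar contraction, Dudley's entropy integral, Gaussian concentration and the bounded differences inequality in their standard forms \cite{BLM}.

\subsection{Proof of Theorem~\ref{thm:irr}}

Fix $I$ and $i\notin I$. Condition on the other users' data and noise, and on the adversary's randomness. The guess is then a function $a(\tilde x_i,y_i)$. Let $p_\rho=\sup_a\mu(a+\rho B)$. The success probability is
\[
\sum_y\iint\mathbf 1\big[|x-a(z,y)|\le\rho\big]\,\nu_\sigma(z-x)\,P(dx,y)\,dz\le|\YS|\,p_\rho S,
\qquad S=\int\sup_{x\in B}\nu_\sigma(z-x)\,dz .
\]
A radially decreasing density is a mixture of uniform densities on balls. Thus $\nu_\sigma(z)=\E\big[\mathbf 1[|z|\le R]/(R^d\vol B)\big]$ for some random radius $R>0$. Since $\vol B\le(2\pi e/d)^{d/2}$, we have $\E R^{-d}=\nu_\sigma(0)\vol B\le(e/(d\sigma^2))^{d/2}$. Minkowski's inequality gives
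\[
S\le\E(1+1/R)^d\le\Big(1+\frac{\sqrt e}{80K^2\rho}\Big)^d .
\]

In case (a), $p_\rho\le(\sqrt{2\pi e}\,K\rho)^d$. Hence $p_\rho S\le\big(\sqrt{2\pi e}\,(1/10+\sqrt e/80)\big)^d\le2^{-d}$.

In case (b), $|x|=1$, so $|x-a|\le\rho$ forces $a\ne0$ and $\ip{x}{a/|a|}\ge\sqrt{1-\rho^2}$. Hoeffding's inequality gives $p_\rho\le e^{-d(1-\rho^2)/2}\le e^{-d/(2K)}$. Also $S\le e^{d/(4K)}$, because $\rho\ge1/K$.

In both cases $p_\rho S\le e^{-d/(4K)}$. The expected number of recovered records is therefore at most $m+\beta n/2\le\beta n$. The last claim is a union bound. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{lemma}\label{lem:split}
Let $\phi\in\Phi_s$, $\sigma>0$, $\Lambda\ge1$, $\omega=\sqrt\Lambda/(2\sigma)$ and $M=1+\sigma^{s-1}e^{\Lambda/4}$. Then
\[
\|G_y-\phi_y\|_\infty\lesssim\sigma M,\qquad \Lip G_y\lesssim M,\qquad
\|r_y\|_\infty\lesssim\omega^{-s},\qquad \Lip r_y\lesssim\omega^{1-s}.
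\]
\end{lemma}

\begin{proof}
We drop the index $y$. Let $Q$ be a signed measure with finite absolute moments whose Fourier transform vanishes near $0$. Then $Q$ annihilates polynomials, and
\begin{equation}\label{eq:taylor}
\|\phi*Q\|_\infty\lesssim\int|v|^s\,d|Q|(v),\qquad \Lip(\phi*Q)\lesssim\int|v|^{s-1}\,d|Q|(v).
\end{equation}
The first bound follows from a Taylor expansion of order $s-1$. The second is immediate for $s=1$. For $s\ge2$ it follows by expanding the partial derivatives of $\phi$ to order $s-2$.

Let $\kappa$ be the Schwartz function with Fourier transform $\chi$. Then $r=\phi*(\delta_0-\omega^k\kappa(\omega\,\cdot))$, and \eqref{eq:taylor} gives both bounds on $r$.

Next write $J(v)=\sigma^{-k}(J_0+J_1)(v/\sigma)$, where $J_0$ and $J_1$ have Fourier transforms
\[
\chi(2t)e^{|t|^2/2}\qquad\text{and}\qquad\big(\chi(2t/\sqrt\Lambda)-\chi(2t)\big)e^{|t|^2/2}.
\]
The function $J_0$ is a fixed Schwartz function with integral $1$. Since $\phi$ is $1$-Lipschitz, the contribution of $J_0$ to $G$ is $C$-Lipschitz and within $C\sigma$ of $\phi$.

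The transform of $J_1$ is supported in $1/4\le|t|\le\sqrt\Lambda/2$. Its derivatives of order at most $N=s+k+1$ are bounded by $C\Lambda^{N/2}e^{\Lambda/8}$. Integration by parts gives
\[
(1+|v|)^N|J_1(v)|\lesssim\Lambda^{(N+k)/2}e^{\Lambda/8}\lesssim e^{\Lambda/4}.
\]
By \eqref{eq:taylor}, the contribution of $J_1$ has supremum norm $\lesssim\sigma^se^{\Lambda/4}$ and Lipschitz constant $\lesssim\sigma^{s-1}e^{\Lambda/4}$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $(v_i,y_i)$, $i\le N$, be i.i.d., with $v_i\in\R^q$, $d\le q\lesssim d$ and $\E|v_i|^2\lesssim1$. Let $V$ range over a set of $l\times q$ matrices with $l\lesssim1$ and $\|V\|_F\lesssim1$. Suppose that each $F_y:\R^l\to\R$ is $L$-Lipschitz and that $\E\sup_VN^{-1}\sum_iF_{y_i}(Vv_i)^2\le A^2$. Then
\[
\E\sup_V\Big|\frac1N\sum_iF_{y_i}(Vv_i)-\E F_y(Vv)\Big|\lesssim A\min\Bigg\{1,\sqrt{\frac dN\log\Big(2+\frac{L^2}{dA^2}\Big)}\Bigg\}.
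\]
\end{lemma}

\begin{proof}
The bound $2A$ follows from the Cauchy--Schwarz inequality. For the other bound, let $\Sigma=N^{-1}\sum_iv_iv_i^\top$ and $T=\operatorname{tr}\Sigma$. Let $\hat A$ be the largest empirical $L^2$ norm in the function class, so that $\E\hat A^2\le A^2$.

The functions indexed by $V$ and $V'$ are at empirical $L^2$ distance at most $L\|(V-V')\Sigma^{1/2}\|_F$. The matrices $LV\Sigma^{1/2}$ lie in an ellipsoid in dimension $p=lq$ whose semi-axes satisfy $\sum_ja_j^2\lesssim L^2T$. By comparing support functions, its $\eps/2$-neighborhood lies in the ellipsoid with semi-axes $(2a_j^2+\eps^2/2)^{1/2}$. By comparing volumes and using the AM--GM inequality, an $\eps$-separated subset has at most
\[
\prod_j\big(2+8a_j^2/\eps^2\big)^{1/2}\le\big(2+CL^2T/(d\eps^2)\big)^{p/2}
\]
elements. Dudley's integral therefore bounds the conditional Rademacher average by a constant times
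\[
\sqrt{\frac dN}\int_0^{\hat A+A}\sqrt{\log\Big(2+\frac{L^2T}{d\eps^2}\Big)}\,d\eps
\lesssim\sqrt{\frac dN}\,(\hat A+A)\sqrt{\log\Big(2+\frac{L^2T}{dA^2}\Big)} .
\]
Take expectations, using Cauchy--Schwarz, Jensen's inequality and $\E T\lesssim1$. Symmetrization finishes the proof.
\end{proof}

\begin{lemma}\label{lem:clean}
For $\phi\in\Phi_s$ we have $\E\sup_{\HH_1}|\Lh-\L|\lesssim n^{-1/2}$. Moreover, Assumption~\ref{asm:suc} holds with $c=c_s$ and $\eps_{n,\delta}=C\sqrt{\log(e/\delta)/n}$.
\end{lemma}

\begin{proof}
Maurer's inequality \cite{Mau} states that, for $1$-Lipschitz functions $f_i:\R^k\to\R$ and independent uniform signs,
\[
\E\sup_\theta\sum_i\epsilon_if_i(u_i(\theta))\le\sqrt2\,\E\sup_\theta\sum_{i,j}\epsilon_{ij}u_{ij}(\theta).
\]
For $u_i=Wx_i+b$ and $\theta\in\HH_1$, the right side is at most $2\sqrt{2kn}$. The class contains the zero function, so absolute values cost a factor of at most $2$. Symmetrization gives the first claim.

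On $\HH_1$ the losses are bounded by $2$. By bounded differences, the supremum is at most $C\sqrt{\log(e/\delta)/n}$ with probability $1-\delta$. Apply this to $2^{-js}\phi(2^j\cdot)$ with failure probability $2^{-j-1}\delta$, for each $j\ge0$. For the least $j\ge0$ with $\|\theta\|\le2^j$, we have
\begin{equation}\label{eq:peel}
2^{js}\sqrt{\log(e2^{j+1}/\delta)}\lesssim c_s(\theta)\sqrt{\log(e/\delta)} .
\end{equation}
A union bound proves the second claim.
\end{proof}

We now prove the theorem. First let $\theta\in\HH_1$. Put $u_i=Wx_i+b$, $h_i=U_i-u_i$ and $F_y(u,h)=G_y(u+h)-\phi_y(u)$. Since $\E F_y(u,h)=-\E r_y(u)$, we have $\sup_{\HH_1}|\Lhn-\Lh|\le X_1+X_2$, where
\[
X_1=\sup_{\HH_1}\Big|\frac1n\sum_{i=1}^nF_{y_i}(u_i,h_i)-\E F_y(u,h)\Big|,\qquad
X_2=\sup_{\HH_1}\Big|\frac1m\sum_{i\in I}r_{y_i}(u_i)-\E r_y(u)\Big|.
\]
The average over $I$ is read as $0$ if $m=0$. Note that $\sigma\sqrt d\asymp\rho$ and $\omega^2\asymp d\Lambda/\rho^2$.

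\paragraph{The clean subsample.}
If $m=0$, then $\beta n<2$ and $X_2\lesssim\omega^{-s}\lesssim\Delta$. Otherwise $m\ge\beta n/4$. Apply Lemma~\ref{lem:entropy} with $v=(x,1)$, $A=C\omega^{-s}$ and $L=C\omega^{1-s}$ to get
\[
\E X_2\lesssim\omega^{-s}\min\Big\{1,\sqrt{(d/m)\log(2+\omega^2/d)}\Big\}\lesssim\Delta .
\]
Changing one sample changes $X_2$ by at most $C\omega^{-s}/m$, and $\omega^{-s}/\sqrt m\lesssim\Delta$. Hence $X_2\lesssim\Delta\sqrt{\log(e/\delta)}$ with probability at least $1-\delta/2$.

\paragraph{The noisy sample.}
The pair $(u_i,h_i)$ is the image of $v_i=(x_i,1,\eta_i,\sigma\zeta_i)$ under a matrix of squared Frobenius norm at most $k+2$, and $\E|v_i|^2\lesssim1$. By Lemma~\ref{lem:split}, $\Lip F_y\lesssim M$ and $|F_y(u,h)|\lesssim|h|+\sigma M$. Let $\Gamma$ be the standard Gaussian matrix with rows $(\eta_i/\sigma,\zeta_i)$. Then
\[
\E\sup_{\HH_1}\sum_i|h_i|^2\le k\sigma^2\,\E\|\Gamma\|_{\rm op}^2\lesssim\sigma^2(n+d).
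\]
So Lemma~\ref{lem:entropy} applies with $A=C\sigma M\sqrt{1+d/n}$ and $L=CM$. Using its first bound for $n\le d$ and its second for $n>d$, we obtain
\begin{equation}\label{eq:X1}
\E X_1\lesssim E_1:=M\rho\sqrt{\log(e/\rho)/n}.
\end{equation}
Given the samples, $X_1$ is a $CM\sigma/\sqrt n$-Lipschitz function of $\Gamma$. Changing $(x_i,y_i)$ changes $X_1$ by at most $C(|\eta_i|+\sigma|\zeta_i|+\sigma M)/n$, and so changes $\E_\Gamma X_1$ by at most $CM\rho/n$. Gaussian concentration and bounded differences give $X_1\lesssim E_1\sqrt{\log(e/\delta)}$ with probability at least $1-\delta/2$.

We claim that $E_1\lesssim\sqrt{\rho/n}+\Delta$. If $n/d\le\log^4(e/\rho)$, then $M\lesssim\log(e/\rho)$, and hence $E_1\lesssim\sqrt{\rho/n}$. Suppose instead that $n/d>\log^4(e/\rho)$. The term $1$ in $M$ contributes at most $C\sqrt{\rho/n}$. The other term contributes at most a constant times
\[
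\omega^{-s}\Lambda^{s/2}e^{\Lambda/4}\sqrt{\frac{d\log(e/\rho)}n}
\lesssim\omega^{-s}\min\Big\{\beta^{-1/2},\Big(\frac nd\Big)^{3/8}\Big\}\min\Big\{\sqrt{\frac Dn},\Big(\frac dn\Big)^{3/8}\Big\}\lesssim\Delta,
\]
where we used $\Lambda^{s/2}e^{\Lambda/4}\lesssim e^{3\Lambda/8}$. This proves the claim.

\paragraph{Conclusion.}
We have shown that
\begin{equation}\label{eq:unit}
\E\sup_{\HH_1}|\Lhn-\Lh|\lesssim\sqrt{\rho/n}+\Delta .
\end{equation}
We have also shown that, with probability $1-\delta$, the supremum is at most $C\sqrt{\log(e/\delta)}$ times the right side. Apply the latter bound to each loss $2^{-js}\phi(2^j\cdot)$ with failure probability $2^{-j-1}\delta$, and use \eqref{eq:peel} and Assumption~\ref{asm:suc}. With probability at least $1-2\delta$, this gives $|\Lhn-\L|\le\tilde\eps_{n,\delta}\,c$ on all of $\HH$. On this event the basic inequality of \cite{HJ,LH} applies:
\[
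\L(\hat\theta_\eta)\le\Lhn(\hat\theta_\eta)+\lambda_n\Reg(\hat\theta_\eta)
\le\Lhn(\theta^*)+\lambda_n\Reg(\theta^*)+\xi
\le\L(\theta^*)+\tilde\eps_{n,\delta}\,c(\theta^*)+\lambda_n\Reg(\theta^*)+\xi .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

A minimizer of $\Lhn$ over $\HH_1$ has excess loss at most $2\sup_{\HH_1}|\Lhn-\L|$. The upper bound therefore follows from Theorem~\ref{thm:irr}, Lemma~\ref{lem:clean} and \eqref{eq:unit}.

For the lower bound, let $P_0$ be the product of $\mu$ and the uniform distribution on $\{-1,1\}$. Write $P^Z$ for the law of $Z$ when the samples have law $P$.

\begin{lemma}\label{lem:replica}
Consider a local mechanism that is $(\rho,\beta)$-irrecoverable for an arbitrary prior $\mu$. Let $a\in[0,1]$, let $f:B\to\R$ be measurable, and let $P_g$ have density $1+ay\cos(\ip gx+f(x))$ with respect to $P_0$. If $g\sim\N(0,\tau^2I_d)$, then
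\[
\E_g\,\KL(P_g^Z\,\|\,P_0^Z)\le a^2n\big(\beta+e^{-\tau^2\rho^2/2}\big).
\]
\end{lemma}

\begin{proof}
The messages are independent given $Z_0$. The divergence is thus the sum over $i$ of the divergences between the laws of $(Z_0,Z_i)$. The likelihood ratio of this pair is
\[
1+a\operatorname{Re}\E_0\big[H_ie^{\ii\ip g{x_i}}\mid Z_0,Z_i\big],\qquad H_i=y_ie^{\ii f(x_i)},
\]
where $\E_0$ refers to samples from $P_0$.

Let an adversary draw $(x_i',y_i')$ from the conditional law of $(x_i,y_i)$ given $(Z_0,Z_i)$ under $P_0$, and define $H_i'$ accordingly. The true sample and this draw are conditionally i.i.d. Since $\KL\le\chi^2$, the $i$th divergence is at most
\[
a^2\,\E_0\Big|\E_0\big[H_ie^{\ii\ip g{x_i}}\mid Z_0,Z_i\big]\Big|^2
=a^2\,\E_0\big[H_i\overline{H_i'}\,e^{\ii\ip g{x_i-x_i'}}\big].
\]
Averaging over $g$ gives
\[
a^2\,\E_0\big[H_i\overline{H_i'}\,e^{-\tau^2|x_i-x_i'|^2/2}\big]
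\le a^2\big(\P_0[|x_i-x_i'|\le\rho]+e^{-\tau^2\rho^2/2}\big).
\]
By Definition~\ref{def:irr}, the probabilities on the right sum to at most $\beta n$.
\end{proof}

Let $\psi(t)=\E_\mu e^{\ii\ip tx}$. The next lemma shows that a fixed frequency is very unlikely to correlate with a random one.

\begin{lemma}\label{lem:anti}
Let Assumption~\ref{asm:prior} hold, with $d\ge10^6$. Let $\tau=1000K\sqrt\Lambda/\rho$ and $g\sim\N(0,\tau^2I_d)$. There is $p\le e^{-d}$ with $\log(1/p)\gtrsim D$ such that
\[
\sup_t\P\big[|\psi(g+t)|\ge1/4\big]\le p,\qquad \P\big[|\psi(2g)|\ge1/4\big]\le p .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $\P[|\psi(g+t)|\ge1/4]\le16^d\,\E|\psi(g+t)|^{2d}$. The bounds below do not increase when $\tau$ is doubled, so they also cover $2g$.

In case (a), let $f$ be the density of $\mu$. For $q\ge2$ and $q'=q/(q-1)$, the sharp Hausdorff--Young inequality \cite{Bec} states that
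\[
\int|\psi|^q\le(2\pi)^d\big((q')^{q-1}/q\big)^{d/2}\|f\|_{q'}^q .
\]
Here $(q')^{q-1}\le e$ and $\|f\|_{q'}^q\le\|f\|_\infty\le(K\sqrt d)^d$. Take $q=2d$, and bound the density of $g$ by $(2\pi\tau^2)^{-d/2}$. The probability is at most
\[
\big(16K\sqrt{\pi e}/\tau\big)^d\le\big(\rho/(21\sqrt\Lambda)\big)^d=:p .
\]
This value satisfies $\log(1/p)\ge\max\{d,D/2\}$.

In case (b), $\psi(t)=\prod_j\cos(t_j/\sqrt d)$. We have $\cos^{2d}u=\sum_{|l|\le d}b_le^{2\ii lu}$, where $0\le b_l\le4^{-d}\binom{2d}d\le(\pi d)^{-1/2}$. Therefore
\[
\E\cos^{2d}\frac{g_j+t_j}{\sqrt d}\le\frac1{\sqrt{\pi d}}\sum_{l\in\mathbb Z}e^{-2\tau^2l^2/d}
\le\frac1{\sqrt{\pi d}}+\frac1{\sqrt2\,\tau}.
\]
We may thus take $p=(22/\min\{\tau,\sqrt d\})^d$. Assumption~\ref{asm:prior} gives $\Lambda\le d$, so $\min\{\tau,\sqrt d\}\ge\max\{1000,\sqrt\Lambda\}$. Hence $\log(1/p)\ge\frac d2\log\max\{1000,\sqrt\Lambda\}$. This is at least $d$, and it is $\gtrsim D$ because $\rho\ge1/K$.
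\end{proof}

We use Fano's inequality in the following form. For probability measures $Q_1,Q_0$ and an event $S$,
\begin{equation}\label{eq:fano}
Q_1(S)\le\frac{\KL(Q_1\|Q_0)+\log2}{\log(1/Q_0(S))}.
\end{equation}
The hard losses below depend only on the first coordinate $u_1=\ip wx+b_1$, where $w$ is the first row of $W$. They are zero for unused labels.

\paragraph{The term $n^{-1/2}$.}
Take $\phi_y(u)=-yu_1$ and $x\sim\mu$. Let $y\in\{-1,1\}$ be independent of $x$, with mean $a$ or $-a$, where $a=1/(4\sqrt n)$. In both cases $\min_{\HH_1}\L\le-a$, and the two expected losses are negatives of each other. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/3$. So in one of the two cases $\L(\hat\theta)\ge0$ with probability at least $1/3$. Thus $\Risk\ge a/3$, even without perturbation.

If $d<10^6$, then $\beta\gtrsim1$ and $\Delta\lesssim\rho\sqrt{\log(e/\rho)/n}\lesssim n^{-1/2}$. We may therefore assume $d\ge10^6$.

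\paragraph{The term $\Delta$.}
Take $\tau$, $g$ and $p$ from Lemma~\ref{lem:anti}. For a small constant $c_0\in(0,1]$, put
\[
\omega_*=4\tau\sqrt d,\qquad \phi_y(u)=\omega_*^{-s}\,y\,(1-\cos\omega_*u_1),\qquad a^2=c_0\min\{1,D/(\beta n)\}.
\]
Then $\phi\in\Phi_s$. Let $P_g$ have density $1+ay\cos\ip gx$ with respect to $P_0$. Its $x$-marginal is $\mu$. Up to an additive constant, its expected loss is $-a\omega_*^{-s}A_g(\theta)$, where
\[
A_g(\theta)=\E_\mu\big[\cos\ip gx\,\cos(\omega_*\ip wx+\omega_*b_1)\big]
\le\tfrac12|\psi(g+\omega_*w)|+\tfrac12|\psi(g-\omega_*w)| .
\]
Let $S$ be the event $A_g(\hat\theta)\ge1/4$. If the samples come from $P_0$, then $\hat\theta$ is independent of $g$, and $S$ has probability at most $2p$.

Now let the samples come from $P_g$. Since $e^{-\tau^2\rho^2/2}\le e^{-\Lambda}\le\beta+d/n$, Lemma~\ref{lem:replica} bounds the divergence between the two joint laws of $(g,\hat\theta)$ by $a^2(2\beta n+d)\le3c_0D$. For small enough $c_0$, inequality \eqref{eq:fano} gives $\P[S]\le1/2$.

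Except with probability $1/16+p$, we also have $|g|\le\omega_*$ and $|\psi(2g)|<1/4$. In that case the hypothesis with $w=g/\omega_*$ and all other entries zero lies in $\HH_1$. It has $A_g=\frac12+\frac12\operatorname{Re}\psi(2g)\ge\frac38$. So with probability at least $1/4$, the excess loss is at least $a\omega_*^{-s}/8\asymp\Delta$. The supremum over $P$ is at least the average over $g$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

Let $Q$ denote the second term in the claimed formula. For $n\ge d/\beta$ we have $\Lambda=\Lambda_\beta$ and $\sqrt n\Delta\le Q$, with equality for large $n$. For $t=n/d<1/\beta$,
\[
n\Delta^2\le d\,(\rho^2/d)^s\,\frac{t}{\log^s(e+t)}\lesssim\frac{d\,(\rho^2/d)^s}{\beta\Lambda_\beta^s}\le Q^2 .
\]
Together with Theorem~\ref{thm:minimax}, this proves the formula.

For $s=1$, put $u=\rho^2/\beta$, so that $Q^2=u\log(e\Lambda_\beta/\rho^2)/\Lambda_\beta$. If $u\le1$, then $Q^2\lesssim u(1+\log(1/u))\le1$. If $u>1$, then $\Lambda_\beta\lesssim\log(e/\rho^2)+\log u$, and so $u/\log(eu)\lesssim Q^2\lesssim u$. Thus $Q$ is bounded exactly when $u$ is.

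For $s\ge2$ and fixed $\rho$, the quantity $Q^2$ has order $\log(e\Lambda_\beta)/(\beta d^{s-1}\Lambda_\beta^s)$. It tends to zero when $\beta\ge d^{-1/2}$ and to infinity when $\beta\le d^{-s}$. Between these values $\Lambda_\beta\asymp\log d$, which gives the stated threshold. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

We add a quadratic term to the periodic loss. The data will center this term near the hidden frequency, which the users do not know when they send their messages.

Put $\tau=1000K\sqrt{\Lambda_\beta}/\rho$ and $\omega_*=4\tau\sqrt d$. Fix a smooth, compactly supported function $q$ with $q(u)=u^2$ on $[-2,2]$. Define
\[
\phi_{\pm1}(u)=c_0\big[\omega_*^{2-s}q(u_1)\pm\omega_*^{-s}(1-\cos\omega_*u_1)\big],\qquad
\phi_0(u)=-2c_0\,\omega_*^{2-s}u_1/d .
\]
Since $s\ge2$, we have $\phi\in\Phi_s$ for a small constant $c_0>0$. On $\HH_1$ we have $|u_1|\le2$. There $\phi_0$ is linear and $\phi_{\pm1}$ has second derivative $c_0\omega_*^{2-s}(2\pm\cos\omega_*u_1)>0$, so the loss is convex.

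Draw $g\sim\N(0,\tau^2I_d)$ and, independently, $v$ uniform on $\{-1,1\}^d$. Let $w_0=g/\omega_*$ if $|g|\le\omega_*$, and $w_0=0$ otherwise. Let $P_{g,v}$ be the equal mixture of
\begin{itemize}
\item the point mass at $(x,y)=(w_0,0)$, and
\item the law with density $1+y\cos(\ip{g+v}x+\omega_*/d)$ with respect to $P_0$.
\end{itemize}
Write $h=\omega_*w-g$ and $h_0=\omega_*(b_1-1/d)$. Under $\mu$ we have $\E x=0$ and $\E xx^\top=I_d/d$, and $\psi$ is real. When $|g|\le\omega_*$, completing the square shows that the expected loss is a constant plus $\frac12c_0\omega_*^{-s}F$, where
\[
F(h,h_0)=\frac{|h|^2}d+h_0^2-\frac12\psi(h-v)\cos h_0-\frac12\psi(2g+h+v)\cos\Big(h_0+\frac{2\omega_*}d\Big).
\]

\paragraph{The learner does not find $v$.}
Let $\hat h$ correspond to the learner's output. Let $S$ be the event that $|\hat h|^2\le d$ and $|\ip{\hat h}v|>d/100$. Consider the experiment in which the second mixture component is replaced by $P_0$. There $v$ is independent of $\hat h$, so $S$ has probability at most $2e^{-d/20000}$ by Hoeffding's inequality.

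Apply convexity of the divergence to each message, and then Lemma~\ref{lem:replica} with $a=1$ and $f(x)=\ip vx+\omega_*/d$. The divergence between the two experiments is at most $\frac n2(\beta+e^{-\Lambda_\beta})\le\beta n\le d/10^5$. By \eqref{eq:fano}, $\P[S]\le1/4$ when the samples come from $P_{g,v}$.

\paragraph{The last term of $F$ is negligible.}
Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, we have
\begin{equation}\label{eq:cos}
|\psi(t)|\le\exp\big(-\tfrac12\dist(t/\sqrt d,\pi\mathbb Z^d)^2\big).
\end{equation}
Modulo $\pi$, the variable $2g_j/\sqrt d$ has density at most $1/\pi+\sqrt d/(5\tau)$. It is therefore within $20/\sqrt d$ of $\pi\mathbb Z$ with probability at most $13/\sqrt d+8/\tau\le0.021$. By Markov's inequality, with probability at least $0.95$ this happens for at most half of the coordinates. In that case $\dist(2g/\sqrt d,\pi\mathbb Z^d)\ge14$, and \eqref{eq:cos} gives $|\psi(2g+h+v)|\le e^{-72}$ whenever $|h|^2\le d$. Also, $|g|\le3\tau\sqrt d$ with probability at least $8/9$.

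\paragraph{The gap.}
With probability at least $1/2$, both events of the last paragraph hold and $S$ fails. Assume this.

If $|\hat h|^2>d$, then the learner has $F\ge0$. Otherwise $|\hat h-v|^2\ge0.98d$, and each coordinate of $(\hat h-v)/\sqrt d$ is at most $\pi/2$ in absolute value. Then \eqref{eq:cos} gives $F\ge-\frac12e^{-0.49}-e^{-72}>-0.31$.

On the other hand, $(h,h_0)=(v/5,0)$ corresponds to a point of $\HH_1$. At this point,
\[
F\le\frac1{25}-\frac12\cos^d\Big(\frac4{5\sqrt d}\Big)+e^{-72}<-0.32,
\]
because $\cos^d(4/(5\sqrt d))\ge(1-0.32/d)^d>0.726$. The expected excess loss is thus at least $c_0\omega_*^{-s}/400$. Since $\rho\asymp1$, this is of order $(d\Lambda_\beta)^{-s/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:norms}}

The estimator is unbiased, so it suffices to bound the deviation of each average in \eqref{eq:est} from its mean. By Lemma~\ref{lem:split}, $G_y-G_y(0)$ is $CM$-Lipschitz and $|G_y(0)|\lesssim\sigma M$. Here $U_i=\ip w{\tilde x_i}+\sigma\sqrt{1-|w|^2}\,\zeta_i$, so
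\[
\E\sup_\HH\Big|\frac1n\sum_i\epsilon_iU_i\Big|\le\mathfrak r_n(\tilde x)+\frac\sigma{\sqrt n}.
\]
Symmetrization and contraction bound the first deviation by $CM(\mathfrak r_n(\tilde x)+\sigma/\sqrt n)$. The second is bounded in the same way, using $\Lip r_y\lesssim\omega^{1-s}$ and $|r_y(0)|\lesssim\omega^{-s}\lesssim\sigma\omega^{1-s}$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

The function $\phi_y''$ is the logistic density, whose characteristic function is $\pi t/\sinh\pi t$. Fourier inversion and two integrations give
\[
\phi_y(u)=-\frac{yu}2+\int_0^\infty\frac{1-\cos tu}{t\sinh\pi t}\,dt .
\]
Let $T=\pi/\sigma^2\gtrsim1$, and take
\[
G_y(u)=-\frac{yu}2+\int_0^T\frac{1-e^{\sigma^2t^2/2}\cos tu}{t\sinh\pi t}\,dt .
\]
Then
\[
r_y(u)=(\phi_y-G_y*\nu_\sigma)(u)=\int_T^\infty\frac{1-\cos tu}{t\sinh\pi t}\,dt,
\]
so $\|r_y\|_\infty$ and $\Lip r_y$ are at most $Ce^{-\pi T}$. For $0\le t\le T$ we have $e^{\sigma^2t^2/2}-1\le\frac12\sigma^2t^2e^{\pi t/2}$. Hence $G_y-\phi_y$ has supremum norm and Lipschitz constant at most $C\sigma^2$.

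The proof of \eqref{eq:X1} now applies with $M=1$ and gives $\E X_1\lesssim n^{-1/2}$. By contraction if $m\ge1$, and directly if $m=0$,
\[
\E X_2\lesssim e^{-\pi T}/\sqrt{\max\{m,1\}}\lesssim e^{-\pi^2/\sigma^2}/\sqrt{\beta n}.
\]
Lemma~\ref{lem:clean} completes the proof. \qed

\end{document}
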